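# SHARP WORST-CASE RATES OF THE RANDOMIZED DOUGLAS-RACHFORD METHOD FOR EVERY FIXED DISTRIBUTION OF PAIRS

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this article, we determine how the randomized Douglas-Rachford (DR) method depends on the fixed distribution from which it draws ordered pairs of sets. For consistent linear systems, we prove a linear rate whose best constant is the spectral gap of the graph of pairs. For closed convex sets with a common point, we project the first $k$ iterates onto one of the sets and measure their root-mean-square infeasibility. With the best choice of that set, the worst case has exact order $1$, $k^{-1/4}$ or $k^{-1/2}$, and we characterize the distributions of each type. The order $k^{-1/2}$ occurs in just two situations: one set comes first in a pair with every other set, or the graph is connected and each set is as likely to come first as second. In the second situation, the iteration bound contains the inverse square of the spectral gap, and this power is attained on rings.

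**2020 Mathematics Subject Classification.** 65F10, 65K05, 90C25, 90C15.

**Key words and phrases.** Douglas-Rachford method, randomized iteration, convex feasibility, directed graph, worst-case rate.

## 1. Introduction.

Consider the feasibility problem
$$\text{Find } x\in C=C_1\cap\dots\cap C_m, \tag{1}$$
where $m\ge2$, the sets $C_i\subseteq\mathbb R^n$ are closed and convex, and $C\neq\emptyset$. A consistent linear system is the case of hyperplanes. Complex systems are included by identifying $\mathbb C^n$ with $\mathbb R^{2n}$.

The DR method [12] treats two sets. Its iterates need not approach $C$, and a solution is recovered from their projections onto the first set, called *shadows*. Without regularity assumptions, the infeasibility of the shadows is $O(k^{-1/2})$, and the exponent is sharp [8].

For more sets, one can apply the DR operator to pairs. Borwein and Tam [5] use the ring $(1,2),(2,3),\dots,(m,1)$, and Bauschke, Noll and Phan [3] use the star $(1,2),\dots,(1,m)$. Further arrangements appear in [7], and rates under Hölder regularity in [4]. The graph-based method of [6] has a rate involving algebraic connectivity, but it is a different iteration, which stores $m-1$ vectors.

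Hu and Cai [11] draw the pair from a fixed distribution, which they call a random criterion. They observe that for hyperplanes most pairs may have probability zero, provided every hyperplane is paired with a different one. Han, Su and Xie [10] prove a linear rate when the hyperplanes are drawn independently. Guo, Xiang, Han and Xie [9] treat sampling without replacement and volume sampling.

These results leave a natural question. *What does it cost to remove pairs, or to change their probabilities?* We have not found a treatment of general criteria, even for hyperplanes. We give the following answers.

- For affine sets, the rate is controlled by a spectral gap $\gamma$. For linear systems this constant is the best possible (Theorem 3.1).
- For convex sets, the order within the pairs matters. For every criterion and every shadow, we find the worst-case mean-square infeasibility over $k$ iterations, up to factors depending only on the smallest positive probability (Theorem 3.3). On the ring with $m\ge3$, for example, the root-mean-square error has order $k^{-1/2}$ for equal probabilities and $k^{-1/4}$ for all other positive probabilities.
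- If the graph is connected and each set is as likely to come first as second, then $O(\gamma^{-2})$ iterations give a fixed relative accuracy on average (Theorem 3.2). On the ring, convex sets can require order $m^4$ iterations, whereas order $m^2$ suffices for affine sets (Proposition 4.4).

The lower bounds are worst-case statements: the hard problem may depend on $k$.

## 2. Preliminary.

### 2.1. Notations and problems.

We write $P_i$ for the projection onto $C_i$ and $R_i=2P_i-I$ for the reflection. The DR operator of the ordered pair $(i,j)$ is
$$T_{ij}=\tfrac12(I+R_jR_i)=I-P_i+P_jR_i. \tag{2}$$

A *criterion* is a probability distribution $p=(p_{ij})$ on ordered pairs of distinct indices. We regard its support $S$ as a directed graph on $\{1,\dots,m\}$, and assume that every index occurs in some pair of $S$. Let $p_{\min}$ be the smallest positive probability, so that $m\le2/p_{\min}$. Define
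$$o_i=\sum_jp_{ij},\qquad \iota_i=\sum_jp_{ji},\qquad \pi_i=\frac{o_i+\iota_i}2,\qquad \beta=\sum_i|o_i-\iota_i|.$$
We call $\beta\in[0,2]$ the *imbalance*, and say that $p$ is *balanced* if $\beta=0$.

The *spectral gap* $\gamma$ is the largest number such that
$$\frac12\sum_{i,j}p_{ij}(f_i-f_j)^2\ge\gamma\operatorname{Var}_\pi(f)\qquad\text{for all } f\in\mathbb R^m. \tag{3}$$
This inequality extends to vector-valued $f$ coordinate by coordinate. We always have $\gamma\le2$. If $S$ is connected when directions are ignored, then summing along paths gives $\gamma\ge p_{\min}/(2m)$. Otherwise $\gamma=0$. The graph of a balanced connected criterion is strongly connected.

**Definition 2.1.** Let $K_r$ be the strongly connected component of $S$ containing $r$. The index $r$ is

(i) *admissible*, if for every $j\notin K_r$ there is $i\in K_r$ with $(i,j)\in S$;

(ii) a *hub*, if $(r,j)\in S$ for every $j\ne r$.

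Every hub is admissible. If $r$ is admissible, then no pair of $S$ enters $K_r$ from outside, since its first index would then belong to $K_r$.

For a point $x$, which we often omit from the notation, put
$$v_i=P_ix-x,\qquad d_i=\|v_i\|,\qquad \bar v=\sum_i\pi_iv_i,\qquad V=\sum_i\pi_i\|v_i-\bar v\|^2,$$
$$\Delta_{ij}=T_{ij}x-x,\qquad \Delta=\max_{(i,j)\in S}\|\Delta_{ij}\|,\qquad \Gamma=\sum_{i,j}p_{ij}\|\Delta_{ij}\|^2.$$
The infeasibility of the $r$th shadow, and the mean-square infeasibility of all shadows, are
$$E_r(x)=\max_j\operatorname{dist}(P_rx,C_j),\qquad J(x)=\sum_{i,j}\pi_i\pi_j\operatorname{dist}(P_ix,C_j)^2.$$
Since $\operatorname{dist}(P_ix,C_j)\le\|v_i-v_j\|$ and $\pi_i\ge p_{\min}/2$, we have
$$J\le2V,\qquad E_r^2\le4V/p_{\min}. \tag{4}$$

### 2.2. Useful lemmas.

**Lemma 2.2.** [2] The following statements hold.

(i) A point $u\in C_i$ equals $P_ix$ if and only if $\langle y-u,x-u\rangle\le0$ for all $y\in C_i$.

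(ii) $T_{ij}$ is firmly nonexpansive and fixes every $z\in C$. In particular, $\|T_{ij}x-z\|^2\le\|x-z\|^2-\|\Delta_{ij}\|^2$.

(iii) The function $\frac12d_i^2$ is convex, and its gradient $I-P_i$ is nonexpansive.

The next formula is well known; see [1].

**Lemma 2.3.** Let $L,L'$ be lines through the origin in a plane $\Pi$, where $L'$ is $L$ rotated through the angle $\theta$. Then $\frac12(I+R_{L'}R_L)$ is the identity on $\Pi^\perp$. On $\Pi$, it is $\cos\theta$ times the rotation through $\theta$.

*Proof.* The product $R_{L'}R_L$ fixes $\Pi^\perp$ and rotates $\Pi$ through $2\theta$. $\square$

Borwein and Tam [5] show that the shadows of their limit point coincide by summing the projection inequality around the ring. Inequality (5) below is the form of their argument that holds away from fixed points.

**Lemma 2.4.** Suppose that $\operatorname{dist}(x,C)\le D$.

(i) For every pair, $\operatorname{dist}(P_ix,C_j)\le\|\Delta_{ij}\|$ and
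$$2\langle\Delta_{ij},v_j\rangle\ge\|v_i-v_j\|^2+d_j^2-d_i^2. \tag{5}$$

(ii) If $K_i=K_j$, then $|d_i^2-d_j^2|\le2mD\Delta$.

(iii) If $r$ is admissible, then $E_r^2\le9m^3D\Delta$.

*Proof.* By (2), the point $P_ix+\Delta_{ij}$ lies in $C_j$. This gives the first claim. Lemma 2.2(i), applied to the same point, gives $\langle\Delta_{ij}+v_i-v_j,v_j\rangle\ge0$, which is (5).

By (i), $d_j\le d_i+\Delta$ whenever $(i,j)\in S$. Following paths in both directions, we get $|d_i-d_j|\le m\Delta$ inside a component. Since all $d_i\le D$, this proves (ii).

For a pair of $S$ inside $K_r$, (5) and (ii) give $\|v_i-v_j\|^2\le4mD\Delta$. Hence $\|P_rx-P_ix\|\le2m^{3/2}\sqrt{D\Delta}$ for all $i\in K_r$. By admissibility and (i), every $C_j$ is within distance $\Delta$ of one of these points $P_ix$. Finally, $\Delta\le D$ by Lemma 2.2(ii), so $E_r\le3m^{3/2}\sqrt{D\Delta}$. $\square$

## 3. Randomized Douglas-Rachford method with a general criterion.

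We study the iteration of [11], applied to problem (1).

> **Algorithm 1** Randomized DR method with criterion $p$
>
> **Input:** Sets $C_1,\dots,C_m$, criterion $p$, initial point $x_0$, index $r$.
>
> 1: **for** $t=0,1,2,\dots$ **do**
>
> 2: &emsp;Draw $(i,j)$ from $p$, independently of the past.
>
> 3: &emsp;Set $x_{t+1}=T_{ij}x_t$.
>
> 4: **end for**
>
> **Output:** The shadows $P_rx_t$.

Let $D=\operatorname{dist}(x_0,C)$. Apply Lemma 2.2(ii) to the point of $C$ nearest to $x_0$. It gives $\operatorname{dist}(x_t,C)\le D$ for all $t$, and
$$\sum_{t\ge0}\mathbb E\,\Gamma(x_t)\le D^2,\qquad \sum_{t<k}\mathbb E\,\Delta(x_t)\le D\sqrt{k/p_{\min}}. \tag{6}$$
The second bound follows from the first, using $p_{\min}\Delta^2\le\Gamma$ and the Cauchy-Schwarz inequality.

We begin with affine sets.

**Theorem 3.1.** (i) If all $C_i$ are affine and $\gamma>0$, then
$$\frac1k\sum_{t<k}\mathbb E\,V(x_t)\le\frac{D^2}{2\gamma k}.$$

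(ii) Let the $C_i$ be the hyperplanes of a consistent real or complex linear system of rank at least 2, with unit normals $a_i$. Let $\lambda$ be the smallest positive eigenvalue of $Q=\sum_i\pi_ia_ia_i^*$, and let $x_*$ be the solution nearest to $x_0$. Then
$$\mathbb E\|x_k-x_*\|^2\le\big(1-2\gamma\lambda(1-\lambda)\big)^kD^2. \tag{7}$$
For no criterion can $\gamma$ be replaced in (7) by a larger number valid for all such systems.

*Proof.* For affine sets, $R_j$ is an isometry and $R_j^2=I$. Therefore
$$2\|\Delta_{ij}\|=\|R_jR_ix-x\|=\|R_ix-R_jx\|=2\|v_i-v_j\|.$$
By (3), $\Gamma\ge2\gamma V$, and (i) follows from (6).

In (ii), the error $u=x_t-x_*$ stays in the range of $Q$, and $V=u^*(Q-Q^2)u$. Since $Q$ has trace 1 and rank at least 2, its positive eigenvalues lie in $[\lambda,1-\lambda]$. Thus $V\ge\lambda(1-\lambda)\|u\|^2$, and Lemma 2.2(ii) gives (7).

For sharpness, choose $f$ with $\operatorname{Var}_\pi(f)=1$ and equality in (3). Take the lines through the origin of $\mathbb R^2$ at angles $\varepsilon f_i$. By Lemma 2.3, each iteration multiplies $\mathbb E\|x_t\|^2$ by exactly
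$$1-\sum_{i,j}p_{ij}\sin^2\big(\varepsilon(f_i-f_j)\big)=1-2\gamma\varepsilon^2+O(\varepsilon^4).$$
On the other hand,
$$\lambda(1-\lambda)=\det Q=\frac12\sum_{i,j}\pi_i\pi_j\sin^2\big(\varepsilon(f_i-f_j)\big)=\varepsilon^2+O(\varepsilon^4).$$
Let $\varepsilon\to0$. $\square$

**Remark 1.** The same proof allows idle pairs $(i,i)$. For independent sampling, $\gamma=1$, and (7) is the two-set bound of [10]. Uniform sampling of the edges of a bounded-degree expander keeps $\gamma$ bounded below with $O(m)$ pairs. A disconnected graph may satisfy the condition of [11], but it gives no rate in terms of $\lambda$ alone. Indeed, make the lines within each component nearly parallel, and keep a fixed angle between different components.

For convex sets, a short step no longer forces the two shadows to be comparably close. We therefore use a second potential function.

**Theorem 3.2.** If $S$ is strongly connected, then for every problem (1) and every $k\ge1$,
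$$\frac1k\sum_{t<k}\mathbb E\,V(x_t)\le D^2\left(\frac6{\gamma^2k}+\frac{2m\beta}{\gamma\sqrt{p_{\min}k}}\right). \tag{8}$$
In particular, a balanced connected criterion gives $\frac1k\sum_{t<k}\mathbb E\,J(x_t)\le12D^2/(\gamma^2k)$.

*Proof.* Let $F=\frac12\sum_i\pi_id_i^2$, and let $x$ be an iterate. By Lemma 2.2(iii),
$$\sum_{i,j}p_{ij}F(T_{ij}x)\le F(x)-\sum_{i,j}p_{ij}\langle\Delta_{ij},\bar v\rangle+\frac\Gamma2. \tag{9}$$
We split $\bar v=v_j-(v_j-\bar v)$. By (5), (3) and Lemma 2.4(ii),
$$\sum_{i,j}p_{ij}\langle\Delta_{ij},v_j\rangle\ge\gamma V+\frac12\sum_i(\iota_i-o_i)(d_i^2-d_1^2)\ge\gamma V-m\beta D\Delta.$$
Since $\iota_j\le2\pi_j$, we also have
$$\sum_{i,j}p_{ij}\langle\Delta_{ij},v_j-\bar v\rangle\le\sqrt{2\Gamma V}\le\frac\gamma2V+\frac\Gamma\gamma.$$
Substituting both estimates into (9) gives
$$\sum_{i,j}p_{ij}F(T_{ij}x)\le F(x)-\frac\gamma2V+\Big(\frac12+\frac1\gamma\Big)\Gamma+m\beta D\Delta.$$
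Sum along the iteration and use $0\le F\le D^2/2$ and (6). The result is
$$\frac\gamma2\sum_{t<k}\mathbb E\,V(x_t)\le\Big(1+\frac1\gamma\Big)D^2+m\beta D^2\sqrt{k/p_{\min}}.$$
Since $\gamma\le2$, this implies (8). $\square$

Our main result shows that the imbalance term in (8) cannot be removed. Define
$$W_r(k)=\sup\ \frac1k\sum_{t<k}\mathbb E\,E_r(x_t)^2,$$
where the supremum is over all dimensions, all problems (1), and all $x_0$ with $D\le1$. The symbol $\asymp$ means equality up to positive factors depending only on $p_{\min}$.

**Theorem 3.3.** For every criterion $p$, every index $r$ and every $k\ge1$,
$$W_r(k)\asymp\begin{cases}1, & r\text{ is not admissible},\\[2pt] \dfrac1k, & r\text{ is a hub},\\[8pt] \dfrac1k+\dfrac\beta{\sqrt k}, & r\text{ is admissible and is not a hub}.\end{cases}$$
Moreover, $P_rx_t$ converges almost surely to a point of $C$, for every problem (1) and every $x_0$, if and only if $r$ is admissible.

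*Proof.* The lower bounds, and the failure of convergence for a non-admissible index, are Propositions 4.1 and 4.3. We prove the remaining claims.

Since $P_r$ is nonexpansive and fixes $C$, we always have $E_r(x_t)\le D$. If $r$ is a hub, Lemma 2.4(i) gives $E_r^2\le\Gamma/p_{\min}$, and (6) gives $W_r(k)\le1/(p_{\min}k)$.

Let $r$ be admissible. If $S$ is strongly connected, combine (4) and (8). Otherwise some pair leaves $K_r$ and none enters it, so $\beta\ge p_{\min}$. Lemma 2.4(iii) and (6) then give $W_r(k)\le9m^3/\sqrt{p_{\min}k}$, which has the required order.

Finally, $\Gamma(x_t)\to0$ almost surely by (6). Thus a cluster point $\bar x$ of the bounded sequence $(x_t)$ is fixed by all $T_{ij}$ with $(i,j)\in S$. The distances $\|x_t-\bar x\|$ are then nonincreasing, so $x_t\to\bar x$. If $r$ is admissible, Lemma 2.4(iii) gives $P_r\bar x\in C$. $\square$

**Corollary 3.4.** For a fixed criterion, the quantity $\min_rW_r(k)^{1/2}$ has the following exact order as $k\to\infty$.

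| Criterion | Order |
|---|---|
| has a hub, or is balanced and connected | $k^{-1/2}$ |
| has an admissible index, has no hub, and is not balanced | $k^{-1/4}$ |
| has no admissible index | $1$ |

**Remark 2.** Choosing the best shadow and the best iterate afterwards does not improve these orders. Each lower bound in Propositions 4.1 and 4.3 holds for all $t\le k$ at once, with probability at least $1-1/(2m)$. Take the Cartesian product of the hard problems for $r=1,\dots,m$ and scale it by $m^{-1/2}$. With probability at least $1/2$, the lower bounds on $E_r^2$, divided by $m$, then hold for all $r$ and all $t\le k$.

**Remark 3.** On a strongly connected graph, relaxation repairs an unbalanced criterion. Let $\mu$ be the stationary distribution of the transition matrix $(p_{ij}/o_i)$. Put $\nu_i=\mu_i/o_i$ and $\nu^*=\max_i\nu_i$, and use the update
$$x^+=x+(\nu_i/\nu^*)\Delta_{ij}.$$
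The criterion $\tilde p_{ij}=\nu_ip_{ij}$ is balanced. For every convex function $\Phi$,
$$\mathbb E\,\Phi(x^+)-\Phi(x)\le\frac1{\nu^*}\sum_{i,j}\tilde p_{ij}\big(\Phi(T_{ij}x)-\Phi(x)\big).$$
Apply this to $\|\cdot-z\|^2$ with $z\in C$, and to the function $F$ of $\tilde p$. The proof of Theorem 3.2 then gives the balanced bound for $\tilde p$, multiplied by $\nu^*$.

## 4. Worst-case examples.

In this section, we construct the problems on which the preceding bounds are attained.

### 4.1. Two elementary examples.

**Proposition 4.1.** (i) If $r$ is not admissible, there is a problem in $\mathbb R^2$ with $D\le1$ such that $E_r(x_t)\ge1/2$ for all $t$.

(ii) For every $r$ and $k\ge1$, there is a problem in $\mathbb R^4$ with $D\le1$ such that $E_r(x_t)^2\ge1/(12k)$ for all $t\le k$.

*Proof.* (i) Set $\ell(i)=2$ on $K_r$. Set $\ell(i)=1$ at the other indices from which $r$ can be reached, and $\ell(i)=3$ elsewhere. Then $\ell(i)\le\ell(j)$ whenever $(i,j)\in S$. Put $q_1=(1,1)$, $q_2=(1,0)$, $q_3=(0,0)$ and
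$$C_j=\operatorname{conv}\big(\{q_1,q_{\ell(j)}\}\cup\{q_{\ell(i)}:(i,j)\in S\}\big).$$
All these sets contain $q_1$. We have $\langle q_b-q_a,q_a\rangle\le0$ for all $a,b$, with equality if $b\le a$. By Lemma 2.2(i), it follows that $P_j0=q_{\ell(j)}$ for all $j$, and that $P_j(2q_{\ell(i)})=q_{\ell(i)}$ for $(i,j)\in S$. Hence $x_0=0$ is fixed by every operator in use.

Since $r$ is not admissible, some $C_j$ does not have $q_2$ among its generators. This set lies in the segment $[q_3,q_1]$, which is at distance $1/\sqrt2$ from $P_r0=q_2$. Scale the problem by $1/\sqrt2$.

(ii) Let $L,L'\subset\mathbb R^2$ be lines through the origin whose angle satisfies $\sin^2\theta=1/(k+1)$. Put $C_r=L\times L$, and $C_j=L'\times L'$ for $j\ne r$. Start from $x_0=(e_1,e_2)/\sqrt2$.

By Lemma 2.3, each iteration applies the same similarity, of ratio at least $\cos\theta$, to both components. The components therefore remain orthogonal and of equal length, so $\|P_rx_t\|^2=\|x_t\|^2/2$. For $t\le k$,
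$$E_r(x_t)^2\ge\tfrac12\sin^2\theta\cos^{2k}\theta\ge\frac1{12k}.\qquad\square$$

### 4.2. Unbalanced criteria.

We construct cones on which the steps have length $O(\varepsilon)$ but mean $O(\varepsilon^2)$, while the chosen shadow stays at distance of order $\sqrt{\beta\varepsilon}$ from one of the sets. This state persists for order $\varepsilon^{-2}$ iterations. In this subsection, the constants in $O(\cdot)$ depend only on $p_{\min}$.

The first lemma supplies the cancellation of the mean.

**Lemma 4.2.** Let $r$ be admissible and not a hub. There are $w\in\{0,1,2\}^m$, vanishing exactly at $r$, and $\phi,\psi\in\mathbb R^m$ with entries $O(1)$, such that
$$\psi_i-\phi_i\ge\beta/8\qquad\text{for all } i, \tag{10}$$
$$\sum_{i,j}p_{ij}(\psi_j-\phi_i)=\sum_{i,j}p_{ij}(\psi_j-\phi_i)w_i=0. \tag{11}$$

*Proof.* Consider the Markov chain with transition probabilities $M_{ij}=p_{ij}/o_i$, defined when $o_i>0$. It suffices to find $w$, and vectors $s,\psi$ with entries $O(1)$, such that $\sum_is_i=\sum_is_iw_i=0$, such that $s_i=0$ when $o_i=0$, and such that
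$$\psi_i-(M\psi)_i+s_i/o_i\ge\beta/8\qquad\text{when } o_i>0. \tag{12}$$
Indeed, put $\phi_i=(M\psi)_i-s_i/o_i$ if $o_i>0$, and $\phi_i=\psi_i-1$ otherwise. Then (10) holds. Also $\sum_jp_{ij}(\psi_j-\phi_i)=s_i$, which gives (11).

*Case 1: $S$ is not strongly connected.* Since $r$ is admissible and is not a hub, there is $r'\in K_r\setminus\{r\}$. Let $w_i=1$ for all $i\ne r$. Put $s_i=1$ at each $i\notin K_r$ with $o_i>0$. Let $s_{r'}$ be minus the number of these indices, and let all other entries of $s$ vanish.

Let $\tau_i$ be the expected time for the chain to leave $K_r$ from $i$, with $\tau_i=0$ outside $K_r$. Then $\tau_i\le mp_{\min}^{-m}$, and $\tau-M\tau=1$ on $K_r$. Take $\psi=(1+m/p_{\min})\tau$. Because no pair enters $K_r$, the left side of (12) is at least 1 at every index with $o_i>0$.

*Case 2: $S$ is strongly connected.* Here $m\ge3$, since $r$ is not a hub. Define $\mu,\nu,\nu^*$ as in Remark 3. Since $\sum_i\nu_io_i=1$, we have $\nu^*\ge1$. Stationarity gives
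$$\nu^*(\iota_j-o_j)=\sum_i(\nu^*-\nu_i)p_{ij}-(\nu^*-\nu_j)o_j.$$
Summing absolute values, we get $\beta\le2(\nu^*-\min_i\nu_i)$. Thus $|\nu_l-\nu_r|\ge\beta/4$ for some $l\ne r$.

Choose a third index $l'$, and let $w_i=1$ for $i\ne r,l'$. Consider the two choices
$$s=e_l-e_{l'},\quad w_{l'}=1;\qquad\qquad s=e_r-2e_l+e_{l'},\quad w_{l'}=2.$$
Both satisfy $\sum_is_i=\sum_is_iw_i=0$. The two vectors $s$ add up to $e_r-e_l$. Hence one of them, after a change of sign if necessary, satisfies $\sigma:=\sum_i\nu_is_i\ge\beta/8$.

The function $h_i=\sigma-s_i/o_i$ is $O(1)$ and has $\mu$-mean zero. Let $\psi_i$ be the expected sum of $h$ along the chain started at $i$, before it first visits $r$. Then $\psi_i=O(1)$, and $\psi-M\psi=h$ away from $r$. Equality also holds at $r$, because both sides have $\mu$-mean zero. The left side of (12) therefore equals $\sigma$. $\square$

**Proposition 4.3.** Let $r$ be admissible and not a hub, and let $\beta>0$. For every $k\ge1$, there are polyhedral cones $C_1,\dots,C_m\subset\mathbb R^3$ and a unit vector $x_0$ such that, with probability at least $1-1/(2m)$,
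$$E_r(x_t)^2\ge c\beta/\sqrt k\qquad\text{for all } t\le k.$$
Here $c>0$ depends only on $p_{\min}$.

*Proof.* Take $w,\phi,\psi$ from Lemma 4.2. Let $\eta\le1/2$ be a sufficiently small positive number depending only on $p_{\min}$. The implied constants below do not depend on $\eta$. Put
$$\varepsilon=\eta^2/\sqrt k,\qquad \delta=\sqrt{\eta\beta\varepsilon},$$
so that $\delta^2\le\varepsilon\le\eta$. Define
$$a_i=\big(1,\ \delta w_i,\ \varepsilon\phi_i-\tfrac12\delta^2w_i^2\big),\qquad b_{ij}=\big(1,\ \delta w_i,\ \varepsilon\psi_j-\tfrac12\delta^2w_i^2\big).$$
Let $C_j$ be the cone generated by $a_j$ and by all $b_{ij}$ with $(i,j)\in S$. We start from $(1,0,-1)$. Since the sets are cones, normalizing this point only divides the trajectory by $\sqrt2$.

We use scaled coordinates $X$, defined by $x=(X_1,\delta X_2,X_3)$. Let $\Omega$ be the region $\|X-(1,0,-1)\|_\infty\le\eta$.

*Step 1: the projections lie on prescribed rays.* Let $y=(Y_1,\delta Y_2,Y_3)$ have bounded scaled coordinates, and let $g=(1,\delta\omega,\zeta)$ be a generator of a cone. The projection of $y$ onto $\mathbb Rg$ is $\alpha g$, where $\alpha=Y_1+O(\varepsilon)$. For another generator $g'=(1,\delta\omega',\zeta')$, the relation $y-\alpha g\perp g$ gives
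$$\langle y-\alpha g,g'\rangle=\delta^2(Y_2-\alpha\omega)(\omega'-\omega)+(Y_3-\alpha\zeta)(\zeta'-\zeta). \tag{13}$$
If $\alpha\ge0$ and (13) is nonpositive for every generator $g'$, then $\alpha g$ is the projection onto the cone.

By (10), the third coordinate of $b_{ij}$ exceeds that of $a_j$ by at least
$$\frac{\varepsilon\beta}8-2\delta^2=\delta^2\Big(\frac1{8\eta}-2\Big). \tag{14}$$

Let $x\in\Omega$. First take $y=x$, $g=a_j$ and $g'=b_{ij}$. The first term of (13) is $O(\delta^2)$, and $Y_3-\alpha\zeta\le-1/2$. By (14), the sum is negative for small $\eta$. Thus, for every $j$, $P_jx$ is the projection of $x$ onto $\mathbb Ra_j$, with coefficient $1+O(\eta)$.

Next let $(i,j)\in S$, and take $y=R_ix$ and $g=b_{ij}$. By what we have just shown, $Y=(1,2w_i,1)+O(\eta)$. For $g'=a_j$, expression (13) is negative by (14), since now $Y_3-\alpha\zeta\ge1/2$. For $g'=b_{lj}$, it equals
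$$\delta^2(w_l-w_i)\Big(w_i-\frac{w_l+w_i}2+O(\eta)\Big)=-\frac{\delta^2}2(w_l-w_i)\big(w_l-w_i+O(\eta)\big).$$
This is nonpositive because $w_l-w_i$ is an integer. Thus $P_jR_ix$ is the projection of $R_ix$ onto $\mathbb Rb_{ij}$.

*Step 2: the mean step is of second order.* By Step 1, $T_{ij}$ agrees on $\Omega$ with the DR operator of the lines $\mathbb Ra_i$ and $\mathbb Rb_{ij}$. These lie in the plane spanned by $(1,\delta w_i,0)$ and $e_3$, and their signed angle is $\varepsilon(\psi_j-\phi_i)+O(\varepsilon^2)$.

By Lemma 2.3, the step lies in this plane, where the second scaled coordinate is exactly $w_i$ times the first. The same lemma therefore gives the increment
$$X^+-X=\varepsilon(\psi_j-\phi_i)\,\big(-X_3,\ -w_iX_3,\ X_1\big)+O(\varepsilon^2).$$
By (11), its conditional mean is $O(\varepsilon^2)$.

Stop the iteration when it first leaves $\Omega$. Up to time $k$, the change in each scaled coordinate is the sum of a drift of size $O(k\varepsilon^2)=O(\eta^4)$ and a martingale of variance $O(\eta^4)$. By Doob's maximal inequality, the probability of leaving $\Omega$ by time $k$ is $O(\eta^2)$. This is at most $1/(2m)$ for small $\eta$.

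*Step 3: the shadow is infeasible.* Since $r$ is not a hub, there is $j\ne r$ with $(r,j)\notin S$. Every generator of $C_j$ has $\omega\ge1$, so $C_j$ lies in the half-space $\{y:y_2\ge\delta y_1\}$. For $x\in\Omega$, the point $P_rx$ has first coordinate at least $1/2$ and second coordinate zero. Hence
$$E_r(x)^2\ge\frac{\delta^2}{4(1+\delta^2)}\ge\frac{\eta^3\beta}{8\sqrt k}.\qquad\square$$

### 4.3. The ring.

We finally show that the power $\gamma^{-2}$ in Theorem 3.2 cannot be improved. Indices are taken modulo $m$.

**Proposition 4.4.** Let $p_{i,i+1}=1/m$ for all $i$, or let $p_{i,i\pm1}=1/(2m)$ for all $i$. Both criteria are balanced, with $\gamma=1-\cos h$, where $h=2\pi/m$. For all sufficiently large $m$, there are polyhedral cones in $\mathbb R^3$ and a unit vector $x_0$ such that, with probability at least $1/2$,
$$J(x_t)\ge\frac1{256}\qquad\text{for all } t\le k:=\Big\lfloor\frac1{100h^4}\Big\rfloor.$$

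*Proof.* Put
$$u_i=(\cos ih,\sin ih,0),\qquad u_i'=(-\sin ih,\cos ih,0),\qquad b_i=e_3+u_i/\cos h.$$
Let $C_i$ be the cone generated by $b_{i-1}$ and $b_{i+1}$, that is,
$$C_i=\{\alpha(e_3+u_i)+\alpha'u_i':\ |\alpha'|\le\alpha\tan h\}.$$

Write $x=\rho e_3+\xi$ with $\xi\perp e_3$, and suppose that $\rho>0$ and $\|\xi\|\le h\rho/4$. The projection of $x$ onto the span of $C_i$ has coefficients $\alpha=(\rho+\langle\xi,u_i\rangle)/2$ and $\alpha'=\langle\xi,u_i'\rangle$. It therefore belongs to $C_i$, and
$$y:=R_ix=\rho u_i+\langle\xi,u_i\rangle e_3+\langle\xi,u_i'\rangle u_i'.$$
Let $y^\perp$ be the component of $y$ orthogonal to $b_i$. For large $m$, we have $\langle y,b_i\rangle>0$ and
$$\langle y^\perp,u_i\rangle\ge\frac\rho{1+\sec^2h}-\|\xi\|\ge\frac\rho3.$$
Since $b_{i\pm2}-b_i=2\sin h\,(-u_i\tan h\pm u_i')$, it follows that
$$\langle y^\perp,b_{i\pm2}\rangle\le2\sin h\Big(-\frac{\rho\tan h}3+\|\xi\|\Big)\le0.$$
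Thus $P_{i\pm1}y$ is the projection of $y$ onto $\mathbb Rb_i$.

Consequently, $T_{i,i\pm1}$ removes the $u_i'$ component of $x$. On the plane spanned by $e_3$ and $u_i$, it acts as in Lemma 2.3, with angle $\theta=\arctan(\sec h)-\pi/4\in(0,h^2]$. Explicitly,
$$\begin{aligned}\rho^+&=\cos\theta\,\big(\rho\cos\theta-\langle\xi,u_i\rangle\sin\theta\big),\\ \xi^+&=\cos\theta\,\big(\rho\sin\theta+\langle\xi,u_i\rangle\cos\theta\big)u_i.\end{aligned} \tag{15}$$

Run the linear recursion (15) from $x_0=e_3$, using the first indices drawn by the algorithm. These are independent and uniform. The norm stays at most 1, so
$$\|\xi^+\|\le|\langle\xi,u_i\rangle|+\theta,\qquad |\rho^+-\rho|\le\theta^2+\theta\|\xi\|.$$
The average of $\langle\xi,u_i\rangle^6$ over $i$ is at most $\|\xi\|^6/2$. Minkowski's inequality then gives, for every $t$,
$$\big(\mathbb E\|\xi_t\|^6\big)^{1/6}\le\frac\theta{1-2^{-1/6}}\le10\theta.$$
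By Markov's inequality,
$$\Pr\Big(\max_{t\le k}\|\xi_t\|>\frac h8\Big)\le k(80h)^6\to0,\qquad \Pr\Big(\min_{t\le k}\rho_t<\frac12\Big)\le22k\theta^2\le0.22.$$
For large $m$, neither event occurs with probability at least $1/2$. In that case $\|\xi_t\|\le h\rho_t/4$ throughout, so (15) coincides with Algorithm 1 up to time $k$.

At these times, $\langle P_ix_t,u_i\rangle=(\rho_t+\langle\xi_t,u_i\rangle)/2\ge1/8$ for every $i$. For at least a quarter of the indices $j$, the cone $C_j$ lies in $\{y:\langle y,u_i\rangle\le0\}$. Since $\pi$ is uniform, $J(x_t)\ge1/256$. $\square$

## 5. Conclusions and future works.

In this article, we have determined the worst-case order of the shadow infeasibility of the randomized DR method, averaged over the first $k$ iterations, for every fixed criterion on consistent convex problems. For linear systems, a sparse criterion needs only a good spectral gap. For convex sets, the order $k^{-1/2}$ also requires balance or a hub. Without either, the best possible order is $k^{-1/4}$, even for polyhedral cones.

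Our upper bounds concern averages over time, and the worst case of the last iterate remains open. It would also be useful to find the best dependence on $m$ and $p_{\min}$ in Theorem 3.3, and to decide which graphs other than rings attain the factor $\gamma^{-2}$.

## REFERENCES

[1] H. H. Bauschke, J. Y. Bello Cruz, T. T. A. Nghia, H. M. Phan and X. Wang, The rate of linear convergence of the Douglas–Rachford algorithm for subspaces is the cosine of the Friedrichs angle, *Journal of Approximation Theory*, 185 (2014), 63–79.

[2] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, Springer, 2011.

[3] H. H. Bauschke, D. Noll and H. M. Phan, Linear and strong convergence of algorithms involving averaged nonexpansive operators, *Journal of Mathematical Analysis and Applications*, 421 (2015), 1–20.

[4] J. M. Borwein, G. Li and M. K. Tam, Convergence rate analysis for averaged fixed point iterations in common fixed point problems, *SIAM Journal on Optimization*, 27 (2017), 1–33.

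[5] J. M. Borwein and M. K. Tam, A cyclic Douglas–Rachford iteration scheme, *Journal of Optimization Theory and Applications*, 160 (2014), 1–29.

[6] K. Bredies, E. Chenchene and E. Naldi, Graph and distributed extensions of the Douglas–Rachford method, *SIAM Journal on Optimization*, 34 (2024), 1569–1594.

[7] Y. Censor and R. Mansour, New Douglas–Rachford algorithmic structures and their convergence analyses, *SIAM Journal on Optimization*, 26 (2016), 474–487.

[8] D. Davis and W. Yin, Convergence rate analysis of several splitting schemes, in *Splitting Methods in Communication, Imaging, Science, and Engineering*, Springer, (2016), 115–163.

[9] L. Guo, R. Xiang, D. Han and J. Xie, Enhanced randomized Douglas-Rachford method for linear systems: Improved probabilities and adaptive momentum, arXiv:2506.10261.

[10] D. Han, Y. Su and J. Xie, Randomized Douglas–Rachford methods for linear systems: Improved accuracy and efficiency, *SIAM Journal on Optimization*, 34 (2024), 1045–1070.

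[11] L. Hu and X. Cai, Convergence of a randomized Douglas-Rachford method for linear system, *Numerical Algebra, Control and Optimization*, 10 (2020), 463–474.

[12] P.-L. Lions and B. Mercier, Splitting algorithms for the sum of two nonlinear operators, *SIAM Journal on Numerical Analysis*, 16 (1979), 964–979.
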